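# Cause-Effect Inference in Regular Fixed-Prior Flows: Robust Independence Testing Stops at Location and Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Cause-effect inference asks which of two variables causes the other. A standard method fits a conditional flow with a fixed noise prior by maximum likelihood in each direction, and selects the direction with the more independent residual. In location-scale noise models, this method is known to tolerate a wrong prior. We determine how far that robustness extends, at the population level, for scalar variables with positive densities and regular finite-parameter flows. The method never prefers the anti-causal direction, for any noise and any likelihood maximizer, if and only if two conditions hold. The flow must be additive or location-scale up to fixed changes of coordinates, and the geometric mean of any two model densities must lie below a third. If a regular flow has four or more parameters, or adds one shape parameter to location and scale, then noise arbitrarily close to the prior reverses cause and effect for some smooth mechanism.

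## 1 Introduction

Telling cause from effect without experiments requires assumptions about how the effect is generated. Structural causal models (SCMs) supply such assumptions, and they have grown steadily more expressive. Additive noise models (ANMs) [2] were followed by post-nonlinear models [3] and by location-scale noise models (LSNMs) [4–6]:

$$Y:=f(X)+g(X)\cdot Z,\qquad Z\perp\!\!\!\perp X. \tag{1}$$

All of these are *flow models*

$$Y:=T_{\vartheta(X)}(Z),\qquad Z\perp\!\!\!\perp X, \tag{2}$$

in which the cause selects one member of a family of increasing maps $T_\theta$. The noise distribution is unknown, so the model is usually trained with a fixed prior in its place.

Sun and Schulte [1] compared two ways of selecting a direction after such training: maximum likelihood (ML) and independence testing (IT) of the residuals. In LSNMs, they found that ML selection can collapse under a misspecified prior, while IT remains accurate. This suggests a recipe for richer SCMs: take a more flexible flow, train it with a convenient prior, and select by IT.

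We show that the recipe cannot be taken beyond location and scale. For example, add one skewness term to Equation (1):

$$Y:=f(X)+g(X)\cdot Z+s(X)\cdot\sqrt{1+Z^2},\qquad |s|<g. \tag{3}$$

Train this flow with a Gaussian prior, infinite data and unlimited network capacity. There are data that follow Equation (3) exactly, with noise arbitrarily close to Gaussian, on which IT strictly prefers $X\leftarrow Y$.

Our contributions concern scalar variables with positive densities. The first three are population-level results for the regular flows of Section 3.

- A classification of all pairs of flow and prior for which IT is robust (Theorem 5.3). Only ANMs and LSNMs occur, up to fixed changes of coordinates.
- A proof that, outside three transformation groups, arbitrarily small misspecification can reverse the selected direction (Theorem 4.1).
- A necessary and sufficient condition on the prior within these groups (Theorem 5.1), and a proof that the third group never meets it (Theorem 5.2).
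- A dichotomy for flows of any dimension and any exact-on-the-model rule that fits each conditional distribution separately. A robust class that strictly extends LSNMs is dense in all increasing mechanisms (Theorem 4.4).

Sections 2 and 3 cover related works and preliminaries. Section 4 shows when IT fails, and Section 5 characterizes when it is robust. Longer proofs are in the appendix.

## 2 Related works

*Cause-Effect Inference in LSNMs.* LSNMs are identifiable apart from exceptional cases [4–6]. Mooij et al. [7] prove that IT is consistent for ANMs given a suitable regression method. Sun and Schulte [1] show that the LSNM residual is independent of the cause if the fit recovers the conditional mean and standard deviation. Klippert et al. [8] estimate the scale through quantiles. These works give sufficient conditions within a fixed model class, whereas we ask which classes admit such a guarantee.

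*Noise Misspecification.* Gaussian likelihood scores can favor the wrong direction [9]. Student-$t$ and skew-normal priors have been proposed as remedies [10, 11].

*Transformation Groups.* The closest theory is in econometrics. Extending Newey and Steigerwald [12], Gouriéroux, Monfort and Zakoïan [13] show that when the mechanisms form a group, a wrong prior is absorbed by a constant group element. The equivariance step in Theorem 5.1 is their idea. Our results supply the converse, the reversal of the causal direction, and the exact condition on the prior. We use Lie's classification of group actions on the line [14].

*Beyond LSNMs.* Cocycle models [15] and causal velocity models [16] allow richer mechanisms without a noise prior. They compare conditional distributions across values of the cause, so our negative results do not apply to them.

*Uniqueness of ML Fits.* Uniqueness results for location and scale are classical for log-concave priors [17] and Student-$t$ priors [18, 19]. Our criterion explains both cases and is also necessary. It is a convexity property of the kind studied for superprediction sets of losses [20].

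**Table 1:** Summary for regular flows, up to fixed changes of coordinates. Condition (GM) is defined in Section 5.

| Flow | Prior | Can IT reverse the direction? |
|---|---|---|
| Additive or location-scale | (GM) holds | No |
| Additive or location-scale | (GM) fails | Yes, for some global maximizer |
| Projective | Any | Yes, for some global maximizer |
| All others | Any | Yes, under every tie-breaking rule, with noise arbitrarily near the prior |

## 3 Preliminaries

### 3.1 Problem definition: flow models

A *prior* is a positive continuous density $q$ on $\mathbb R$, with distribution function $Q$. A *flow* is a family $\mathcal T=\{T_\theta:\theta\in\Theta\}$ of increasing $C^1$ diffeomorphisms of $\mathbb R$, where $\Theta\subset\mathbb R^k$ is open and connected. We write $S_\theta=T_\theta^{-1}$, and $T\nu$ for the law of $T(Z)$ when $Z\sim\nu$. The model densities are $p_\theta=T_\theta q$.

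A *flow model* is Equation (2) with a Borel *conditioner* $\vartheta:\mathbb R\to\Theta$, where $X$ and $Z\sim\nu$ have arbitrary positive densities. Thus $k$ counts the outputs of the conditioner, not its weights.

The flow and prior are *regular* if the following hold.

- **(R1)** $p_\theta(y)$ is jointly continuous, and $T_{\theta_n}\to T_\theta$ pointwise implies $\theta_n\to\theta$.
- **(R2)** For each compact $V\subset\Theta$ there is a function $M$ with $|\log p_\theta(y)-\log p_{\theta'}(y)|\le M(y)|\theta-\theta'|$ on $V$ and $\int(1+M^2)\sup_{\theta\in V}p_\theta<\infty$.
- **(R3)** There is no $z$ for which $T_\theta(z)$ is constant in $\theta$.
- **(R4)** Every increasing homeomorphism of $\mathbb R$ that is a pointwise limit of a sequence in $\mathcal T$ belongs to $\mathcal T$.

Examples are affine flows with Gaussian, Laplace, logistic or Student-$t$ priors. Another is Equation (3), a sinh-arcsinh flow [21], with a Gaussian prior.

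We use three groups of increasing maps.

1. The *additive* group consists of the maps $z\mapsto z+b$.
2. The *location-scale* group consists of the maps $z\mapsto az+b$ with $a>0$.
3. The *projective* group consists of the continuous maps $\gamma$ with $Au(z)=|Au(z)|\,u(\gamma(z))$ for some $A\in SL_2(\mathbb R)$, where $u(z)=(\cos z,\sin z)$. It has dimension three, and its members satisfy $\gamma(z+\pi)=\gamma(z)+\pi$.

A flow is of *group type* if $\varphi^{-1}\circ\mathcal T\circ\psi^{-1}$ is an open subset of one of these groups, for fixed increasing $C^1$ diffeomorphisms $\varphi,\psi$. If it is the whole group, we call the flow additive, location-scale or projective accordingly.

### 3.2 Definition of independence testing for flows

A *fit* of a law $\mu$ is a minimizer of $\theta\mapsto\mathrm{KL}(\mu\|p_\theta)$ with finite value. An *ML conditioner* is a Borel map $\widehat\vartheta$ such that $\widehat\vartheta(x)$ is a fit of $P_{Y|X=x}$ for almost every $x$. This is ML training with infinite data and capacity. Its residual is $\widehat Z_Y=S_{\widehat\vartheta(X)}(Y)$.

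A backward conditioner $\vartheta'$ has residual $\widehat Z_X=S_{\vartheta'(Y)}(X)$ and risk

$$D(\vartheta')=\mathbb E\,\mathrm{KL}\big(P_{X|Y}\,\|\,p_{\vartheta'(Y)}\big),\qquad D^*=\inf_{\vartheta'}D(\vartheta').$$

The forward risk is defined symmetrically.

As in [1], IT selects the direction with the smaller Hilbert-Schmidt independence criterion (HSIC) [22]. We use Gaussian kernels with any fixed bandwidths. We say that IT *reverses* if $D^*<\infty$ and

$$\mathrm{HSIC}(X,\widehat Z_Y)>\mathrm{HSIC}(Y,\widehat Z_X)$$

for every backward conditioner whose risk is sufficiently close to $D^*$. This includes every backward ML conditioner.

## 4 Non-robustness of general flows with noise misspecification

Call a noise law *tame* if its density is $r(Q(z))\,q(z)$ with $r\in C^1[0,1]$ strictly positive. Its tails then match those of the prior up to constants.

A tame $\nu$ is *harmful* if there is an open ball $B\subset\Theta$ on which every $T_\theta\nu$ has a fit, and both of the following hold.

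- **(H1)** In some flow model with noise $\nu$ and a smooth $B$-valued conditioner, no ML conditioner gives $\widehat Z_Y\perp\!\!\!\perp X$.
- **(H2)** For every Borel tie-breaking rule that selects a fit of each $T_\theta\nu$, IT reverses in some flow model with noise $\nu$ and a smooth $B$-valued conditioner.

**Theorem 4.1.** *Assume (R1)–(R3). If the flow is not of group type, then for every $\delta>0$ there is a harmful noise law $\nu$ with $\mathrm{KL}(\nu\|q)<\delta$.*

The proof is in Appendix A. With slightly more smoothness, a generic direction of misspecification is harmful.

**Proposition 4.2.** *In Theorem 4.1, suppose also that $\nabla_\theta\log p_\theta(y)$ exists and is jointly continuous, and that the Fisher information is nonsingular. Then for an open dense set of $h$ in $\{h\in C^1[0,1]:\int h=0\}$, the noise $(1+\delta\,h\circ Q)\,q$ is harmful for all sufficiently small $\delta\neq0$.*

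The proof is in Appendix B.

**Corollary 4.3.** *Assume (R1)–(R3). The conclusion of Theorem 4.1 holds if $k\ge4$. It also holds if $k=3$ and $aT+b\in\mathcal T$ for all $T\in\mathcal T$, $a>0$ and $b\in\mathbb R$.*

*Proof.* For a flow of group type, $k$ is the dimension of the group, so $k\le3$. In the second case the group would be projective and would contain $z\mapsto\varphi^{-1}(2\varphi(z))$. This map has exactly one fixed point, but the fixed-point set of a projective map is $\pi$-periodic. ∎

One might hope to escape through another estimator, such as quantile matching, or through infinitely many parameters. The next result covers both.

**Theorem 4.4.** *Let $\mathcal T$ be any nonempty set of increasing $C^1$ diffeomorphisms of $\mathbb R$, closed under $T\mapsto aT+b$ for $a>0$. Let a rule assign a map $T[\mu]\in\mathcal T$ to each law $\mu$ under consideration, with $T[Tq]=T$ for all $T\in\mathcal T$. Suppose that for every noise $\nu=T_1^{-1}T_2\,q$ with $T_1,T_2\in\mathcal T$, the residual law $T[T\nu]^{-1}T\nu$ does not depend on $T\in\mathcal T$. Then one of the following holds.*

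1. *$\mathcal T=\{aT_0+b:a>0,\ b\in\mathbb R\}$ for one map $T_0$, so the model is an LSNM.*
2. *For all $n$, all $z_1<\dots<z_n$ and all $y_1<\dots<y_n$, some $T\in\mathcal T$ satisfies $T(z_i)=y_i$ for every $i$.*

The proof is in Appendix C. In the second case, the model approximates every continuous conditional distribution function uniformly. It therefore approximates the anti-causal direction arbitrarily well too.

## 5 Robustness of independence testing

### 5.1 The geometric mean condition

For the three group flows, the deciding property is:

$$\text{for all }\theta_0,\theta_1\text{ there is a }\theta\text{ with }\quad p_\theta(y)\ge\sqrt{p_{\theta_0}(y)\,p_{\theta_1}(y)}\quad\text{for all }y. \tag{GM}$$

**Theorem 5.1.** *Let a regular flow be additive, location-scale or projective.*

1. *If (GM) holds, every law with a positive density has at most one fit, and in every flow model every ML conditioner gives $\widehat Z_Y\perp\!\!\!\perp X$.*
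2. *If (GM) fails, IT reverses for some ML conditioner in some flow model with tame noise and a smooth true conditioner.*

*Proof of part 1.* Suppose $\theta_0\ne\theta_1$ are both fits of $\mu$, and take $\theta$ from (GM). Since $\int\sqrt{p_{\theta_0}p_{\theta_1}}<1$, the inequality in (GM) is strict on a set of positive measure. Hence $\mathrm{KL}(\mu\|p_\theta)$ is below the minimum, a contradiction.

Let $G'=\psi^{-1}G\psi$, where $G$ is the group of the flow. Then $\mathcal T=TG'$ for every $T\in\mathcal T$, and

$$\mathrm{KL}(T\nu\,\|\,Tg\,q)=\mathrm{KL}(g^{-1}\nu\,\|\,q),\qquad g\in G'. \tag{4}$$

The right side does not involve $T$. So $T_{\widehat\vartheta(x)}=T_{\vartheta(x)}\,g$ for a single $g$, and $\widehat Z_Y=g^{-1}(Z)$. ∎

Part 2 is proved in Appendix D, which also shows that fits exist whenever $\mathrm{KL}(\nu\|q)<\infty$. The projective group is now the only remaining candidate for a robust model with three parameters.

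**Theorem 5.2.** *No regular projective flow satisfies (GM), whatever its prior.*

The proof is in Appendix E.

### 5.2 Classification of robust flows and priors

**Theorem 5.3.** *For a regular flow and prior, the following are equivalent.*

- *(a) IT does not reverse for any flow model and any ML conditioner.*
- *(b) $\widehat Z_Y\perp\!\!\!\perp X$ for every flow model and every ML conditioner.*
- *(c) The flow is additive or location-scale, and (GM) holds.*

*If these hold and $\mathcal T$ is closed under adding constants, then the flow models are exactly the ANMs or exactly the LSNMs.*

*Proof.* Theorem 5.1 gives (c)⇒(b). Under (b) the forward HSIC is zero, which gives (a). Under (a), Theorem 4.1 shows that the flow is of group type, and (R4) makes it the whole group because the group is connected. Theorem 5.1 then gives (GM), and Theorem 5.2 excludes the projective group.

For the last claim, the maps $z\mapsto\varphi^{-1}(\varphi(z)+t)$ form a continuous one-parameter group of affine maps, without fixed points for $t\neq0$. They are therefore translations by $ct$, so $\varphi$ is affine. The map $\psi$ is absorbed into the noise. ∎

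The condition is easy to check for common priors. The threshold below agrees with the known uniqueness results [18, 19].

**Proposition 5.4.** *For the affine flow, (GM) holds for every log-concave prior. It holds for the Student-$t$ prior with $d$ degrees of freedom if and only if $d\ge1$.*

This covers the default Laplace prior of [1], which fits a median and a mean absolute deviation rather than a mean and a standard deviation. For the affine flow with an analytic prior, the inequality in (GM) is strict almost everywhere when $\theta_0\ne\theta_1$. Part 1 of Theorem 5.1 then extends to noise densities that vanish somewhere, such as the uniform.

**Corollary 5.5.** *Assume (c) for a regular flow. Let the data follow a flow model in the direction $X\to Y$ only, with finite optimal risks in both directions. Suppose the risks of the trained conditioners converge in probability to their infima, and HSIC is estimated on an independent sample of growing size. Then IT selects $X\to Y$ with probability tending to one.*

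Both proofs are in Appendix F.

## 6 Limitation of the analysis

The reversal results have the following restrictions. 1) They are population statements and use weak mechanisms, so they do not say how often reversals occur on benchmarks. 2) The failures in the two middle rows of Table 1 come from competing global maximizers. By Equation (4), they disappear if the same minimizer $g$ is used at every $x$. 3) The effect is scalar, and the flow is defined on the whole line. 4) Methods that learn a shared noise distribution or minimize dependence directly are not ruled out.

## 7 Conclusion and future work

Among regular scalar flows with a fixed prior, IT is robust exactly for additive and location-scale flows that satisfy (GM). The robustness observed in [1] thus depends on the model class as well as on the selection rule. Open directions include vector-valued effects and guarantees for richer flows with a learned noise distribution.

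## References

[1] X. Sun and O. Schulte. Cause-effect inference in location-scale noise models: maximum likelihood vs. independence testing. *NeurIPS*, 2023.

[2] P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.

[3] K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

[4] I. Khemakhem, R. Monti, R. Leech and A. Hyvärinen. Causal autoregressive flows. *AISTATS*, 2021.

[5] A. Immer et al. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.

[6] E. Strobl and T. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. arXiv:2205.13085.

[7] J. Mooij et al. Distinguishing cause from effect using observational data: methods and benchmarks. *JMLR*, 2016.

[8] D. Klippert, Q. N. Huynh and A. Marx. Residual-based causal discovery via pretrained in-context quantile regression. arXiv:2610.29530.

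[9] C. Schultheiss and P. Bühlmann. On the pitfalls of Gaussian likelihood scoring for causal discovery. *J. Causal Inference*, 2023.

[10] Q.-D. Tran, B. Duong, P. Nguyen and T. Nguyen. Robust estimation of causal heteroscedastic noise models. arXiv:2312.10102.

[11] D. Klippert and A. Marx. Skewness-robust causal discovery in location-scale noise models. arXiv:2511.14441.

[12] W. Newey and D. Steigerwald. Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. *Econometrica*, 1997.

[13] C. Gouriéroux, A. Monfort and J.-M. Zakoïan. Consistent pseudo-maximum likelihood estimators and groups of transformations. *Econometrica*, 2019.

[14] É. Ghys. Groups acting on the circle. *L'Enseignement Mathématique*, 2001.

[15] H. Dance and B. Bloem-Reddy. Causal inference with cocycles. Preprint, 2024.

[16] J. Xi, H. Dance, P. Orbanz and B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. *ICML*, 2025.

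[17] J. Pratt. Concavity of the log likelihood. *JASA*, 1981.

[18] J. Copas. On the unimodality of the likelihood for the Cauchy distribution. *Biometrika*, 1975.

[19] J. Kent and D. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 1991.

[20] E. Vernet, R. Williamson and M. Reid. Composite multiclass losses. *NIPS*, 2011.

[21] M. C. Jones and A. Pewsey. Sinh-arcsinh distributions. *Biometrika*, 2009.

[22] A. Gretton, O. Bousquet, A. Smola and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.

[23] D. Montgomery and L. Zippin. *Topological Transformation Groups*. Interscience, 1955.

[24] M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[25] C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.

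## A Proof for Theorem 4.1

Write $F_\theta=Q\circ S_\theta$. By (R2), $\theta\mapsto p_\theta$ is locally Lipschitz into $L^1$. With (R1), this makes $\theta\mapsto T_\theta$ a topological embedding into the group $\mathcal H$ of increasing homeomorphisms of $\mathbb R$, under locally uniform convergence.

For tame $\nu$, the density of $T_\theta\nu$ is $K_\theta=r(F_\theta)\,p_\theta$. Since $\log r$ is Lipschitz, the family $K_\theta$ also satisfies (R2) once a constant is added to $M$. Define

$$v_\nu(\theta)=\inf_{\theta'}\mathrm{KL}(K_\theta\|p_{\theta'}).$$

We show that a nonconstant $v_\nu$ makes $\nu$ harmful, and that constancy for all $\nu$ near $q$ forces a group.

**Lemma A.1.** *Each $\theta_0$ is the center of an open ball $B$ and a closed ball $V$ with $B\subset V\subset\Theta$, for which some $\delta_0>0$ has the following property. If $\nu$ is tame, $\mathrm{KL}(\nu\|q)<\delta_0$ and $\theta\in B$, then $K_\theta$ has a fit and all its fits lie in $V$. Moreover $v_\nu$ is continuous on $B$, and a Borel tie-breaking rule exists.*

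*Proof.* We have $\mathrm{KL}(K_\theta\|p_\theta)=\mathrm{KL}(\nu\|q)$. If $\theta'$ does at least as well as $\theta$, Pinsker's inequality gives

$$\|p_{\theta'}-p_\theta\|_1\le2\sqrt{2\,\mathrm{KL}(\nu\|q)}. \tag{5}$$

Fix $V$. By (R1), inequality (5) forces $\theta'\in V$ once $B$ and $\delta_0$ are small. By (R2), $\mathrm{KL}(K_\theta\|p_{\theta'})$ is continuous on $V\times V$. The claims follow from compactness and measurable selection. ∎

### A.1 From dependence to reversal

**Lemma A.2.** *IT reverses whenever $\mathrm{HSIC}(X,\widehat Z_Y)>2D^*$.*

*Proof.* Let $\Phi,\Phi'$ be the unit-norm feature maps of the kernels. Let $R_y$ be the law of $\widehat Z_X$ given $Y=y$, so that $\mathbb E\,\mathrm{KL}(R_Y\|q)=D(\vartheta')$. Cauchy-Schwarz and Pinsker give

$$\mathrm{HSIC}(Y,\widehat Z_X)=\Big\|\mathbb E\Big[(\Phi(Y)-\mathbb E\Phi(Y))\otimes\!\int\Phi'\,d(R_Y-q)\Big]\Big\|^2\le\mathbb E\|R_Y-q\|_1^2\le2D(\vartheta').\qquad∎$$

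**Lemma A.3.** *In the setting of Lemma A.1, if $v_\nu$ is not constant on $B$, then $\nu$ is harmful.*

*Proof.* For any fit of $K_\theta$, the residual law $R_\theta$ satisfies $\mathrm{KL}(R_\theta\|q)=v_\nu(\theta)$. A smooth conditioner along which $v_\nu$ varies therefore gives (H1).

For (H2), fix a tie-breaking rule, and suppose IT never reverses. We will show that $R_\theta$ is constant almost everywhere on $B$. This contradicts the fact that $v_\nu$ is continuous and nonconstant.

*Step 1: the models.* Fix a unit vector $e$. By (R2) and Fubini, for almost every $\theta$ the derivatives $\partial_e\log p_\theta$ and $\tau_\theta=\partial_e\log K_\theta$ exist almost everywhere on $\mathbb R$. By (R1), $p_\theta$ is not constant along $e$. So there is a $\theta_*\in B$ at which $a=\partial_e\log p_{\theta_*}$ exists almost everywhere and is nonzero in $L^2(p_{\theta_*})$. It has mean zero by dominated convergence.

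Let $X\sim p_{\theta_*}$. For $\theta\in B$, a bounded smooth function $b$ and small $\varepsilon>0$, use the conditioner $x\mapsto\theta+\varepsilon b(x)e$. The joint density is

$$P(x,y)=p_{\theta_*}(x)\,K_{\theta+\varepsilon b(x)e}(y).$$

*Step 2: the backward risk.* For a bounded Borel function $c$, put $P'(x,y)=K_\theta(y)\,p_{\theta_*+\varepsilon c(y)e}(x)$. The chain rule and the inequality $e^t-1-t\le\frac12t^2\max(1,e^t)$ give

$$2D^*\le2\,\mathrm{KL}(P\|P')\le\iint\max(P,P')\log^2(P/P').$$

Let $C^2=\int M^2\sup_VK_\theta$. Taking $c=0$ yields

$$2D^*\le C^2\varepsilon^2\|b\|_\infty^2. \tag{6}$$

For almost every $\theta$, we have $\varepsilon^{-1}\log(P/P')\to b(x)\tau_\theta(y)-a(x)c(y)$ almost everywhere. This ratio is bounded by a constant times $M(x)+M(y)$, so dominated convergence applies. Then letting $c\to\tau_\theta$ in $L^2(K_\theta)$ gives

$$\limsup_{\varepsilon\to0}\,2D^*/\varepsilon^2\le C^2\|b-a\|^2_{L^2(p_{\theta_*})}. \tag{7}$$

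*Step 3: the forward dependence.* Convolution with a Gaussian is injective. Hence some kernel section $\beta$ satisfies $\mathbb E[\beta(X)a(X)]\ne0$. Put $\bar\beta=\beta-\mathbb E\beta(X)$. Let $h$ be any section of the residual kernel, and let $H(\theta)=\int h\,dR_\theta$. Kernel sections have unit norm, so

$$\Delta_\varepsilon(\theta):=\mathbb E\big[\bar\beta(X)\,H(\theta+\varepsilon b(X)e)\big]=\mathrm{Cov}\big(\beta(X),h(\widehat Z_Y)\big)$$

satisfies $\Delta_\varepsilon(\theta)^2\le\mathrm{HSIC}(X,\widehat Z_Y)\le2D^*$. The last inequality is Lemma A.2 together with our assumption.

For $\chi\in C_c^\infty(B)$, a change of variables gives

$$\frac1\varepsilon\int\chi\,\Delta_\varepsilon=\int H(\theta)\,\mathbb E\Big[\bar\beta(X)\frac{\chi(\theta-\varepsilon b(X)e)-\chi(\theta)}{\varepsilon}\Big]d\theta\ \longrightarrow\ -\mathbb E[\bar\beta b]\int H\,\partial_e\chi .$$

By (6), (7) and the reverse Fatou lemma,

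$$\big|\mathbb E[\bar\beta b]\big|\,\Big|\int H\,\partial_e\chi\Big|\le C\,\|b-a\|_{L^2(p_{\theta_*})}\|\chi\|_1 .$$

Letting $b\to a$ shows that $\int H\,\partial_e\chi=0$. Since $e$ and $\chi$ are arbitrary, $H$ is constant almost everywhere on $B$. The sections $h$ with rational centers determine a law, so $R_\theta$ is constant almost everywhere. ∎

### A.2 From robustness to a group

Say that *closure holds at $\theta_0$* if $T_cS_aT_b\in\mathcal T$ for all parameters $a,b,c$ near $\theta_0$.

**Lemma A.4.** *In the setting of Lemma A.1, let $0<\delta\le\delta_0$. If $v_\nu$ is constant on $B$ for every tame $\nu$ with $\mathrm{KL}(\nu\|q)<\delta$, then closure holds at $\theta_0$.*

*Proof.* Take $a,b,c\in B$ so near $\theta_0$ that $\mathrm{KL}(p_b\|p_a)<\delta$. Put $\nu_*=S_aT_b\,q$. Then $T_a\nu_*=p_b$ and $\mathrm{KL}(\nu_*\|q)<\delta$. Write $\nu_*=r_*(Q)\,q$. The function $r_*$ is positive and continuous on $(0,1)$, and $\int(1+r_*)|\log r_*|<\infty$ by (R2).

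Replace $r_*$ by $1$ outside $[1/n,1-1/n]$, smooth it sufficiently finely while keeping its bounds, and normalize. By dominated convergence, this gives tame laws $\nu_n$ with $\mathrm{KL}(\nu_n\|\nu_*)\to0$ and $\mathrm{KL}(\nu_n\|q)\to\mathrm{KL}(\nu_*\|q)$. For large $n$,

$$v_{\nu_n}(c)=v_{\nu_n}(a)\le\mathrm{KL}(T_a\nu_n\|p_b)=\mathrm{KL}(\nu_n\|\nu_*)\to0.$$

The fits of $T_c\nu_n$ lie in $V$, so they have a limit point $\theta$. By Pinsker, $p_\theta=T_c\nu_*$. The increasing maps $T_\theta$ and $T_cS_aT_b$ send $q$ to the same law, so they are equal. ∎

We use two classical theorems.

- *Gleason-Montgomery-Zippin* [23]. A Hausdorff, locally Euclidean topological group is a Lie group.
- *Lie* [14, §4.1]. A continuous, faithful and transitive action of a connected Lie group on $\mathbb R$ is conjugate, by a homeomorphism, to the additive, location-scale or projective group.

Reflection normalizes all three groups, so the conjugating map can be taken increasing.

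**Lemma A.5.** *If closure holds at every point, the flow is of group type.*

*Proof.* Fix $\theta_0$. The set $W=S_{\theta_0}\mathcal T\subset\mathcal H$ is a $k$-manifold containing the identity. By closure, products and inverses of elements of $W$ near the identity lie in $W$. Choose a connected symmetric open neighborhood $N$ of the identity in $W$ with $N^3\subset W$. Let $G$ be the group it generates.

The neighborhoods of the identity in $N$ are a base at the identity for a group topology on $G$. The axioms for products and inverses follow from continuity in $\mathcal H$. The conjugation axiom holds for elements of $N$ because $N^3\subset W$, and hence for all of $G$. This topology is finer than that of $\mathcal H$. It agrees with that of $W$ on $N$, since left multiplication by $g\in N$ identifies $W$ near the identity with $W$ near $g$. Thus $G$ is connected, Hausdorff and locally Euclidean. So it is a Lie group, acting continuously and faithfully on $\mathbb R$.

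The same identification shows that $S_\theta\mathcal T$ agrees with $W$ near the identity when $\theta$ is near $\theta_0$. As $\Theta$ is connected, the topological group $G$ does not depend on $\theta_0$, and $\mathcal T$ is an open subset of the coset $T_{\theta_0}G$.

Each orbit of $G$ is a point or an open interval, and (R3) excludes points. So $G$ is transitive. By Lie's theorem, $\psi G\psi^{-1}$ is one of the three groups for some increasing homeomorphism $\psi$. Put $\varphi=T_{\theta_0}\psi^{-1}$.

It remains to show that $\varphi$ is a $C^1$ diffeomorphism. All three groups contain the translations. So for small $t$ and all $s$,

$$\varphi(s+t)=\Gamma_t(\varphi(s)),\qquad\Gamma_t=T_{\theta(t)}S_{\theta_0},$$

with $\theta(t)$ continuous. By (R1), $\Gamma_t'(y)$ is positive and jointly continuous. The monotone map $\varphi$ is differentiable at almost every $s$, and at such $s$ we get $\varphi'(s+t)=\Gamma_t'(\varphi(s))\,\varphi'(s)$. Hence $\varphi$ is $C^1$. If $\varphi'$ vanished at a point, it would vanish on an interval, which is impossible. So $\varphi$ and $\psi$ are $C^1$ diffeomorphisms. ∎

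*Proof of Theorem 4.1.* By Lemma A.5, closure fails at some $\theta_0$. By Lemma A.4, there are tame laws $\nu$ with arbitrarily small $\mathrm{KL}(\nu\|q)$ and with $v_\nu$ nonconstant on $B$. They are harmful by Lemma A.3. ∎

## B Proof for Proposition 4.2

Let $\sigma_\theta(u)=(\nabla_\theta\log p_\theta)(F_\theta^{-1}(u))$. Its components span a $k$-dimensional space $\Sigma_\theta$ of mean-zero functions in $L^2(0,1)$. Let $\Pi_\theta$ be the orthogonal projection onto $\Sigma_\theta$.

Suppose $\Sigma_\theta$ is constant near $\theta_0$. Then $\sigma_\theta=A(\theta)\sigma_{\theta_0}$ with $A$ continuous and invertible. Hence $\nabla_\theta F_\theta=A(\theta)\,\xi(F_\theta)$, where $\xi(u)=\int_0^u\sigma_{\theta_0}$ is $C^1$ on $(0,1)$. For $a,b,c$ near $\theta_0$, put $b_t=a+t(b-a)$. By Peano's theorem there is a path $(c_t)_{0\le t\le1}$ with $c_0=c$ and $A(c_t)^\top\dot c_t=A(b_t)^\top(b-a)$. Both $F_{b_t}(T_az)$ and $F_{c_t}(T_cz)$ solve

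$$\dot u=(b-a)^\top A(b_t)\,\xi(u),\qquad u(0)=Q(z).$$

By uniqueness, $S_bT_a=S_{c_1}T_c$, that is, $T_cS_aT_b=T_{c_1}$. So closure holds at $\theta_0$.

By Lemma A.5, closure fails at some $\theta_0$. The ball $B$ of Lemma A.1 therefore contains a point $\theta_1$ with $\Sigma_{\theta_1}\ne\Sigma_{\theta_0}$.

Let $\nu=(1+\delta\,h\circ Q)\,q$ and $\theta\in B$. Write $I$ for the Fisher information at $\theta$, and $m=\int h\sigma_\theta$. By (R2) and dominated convergence, as $t\to0$,

$$\mathrm{KL}(K_\theta\|p_{\theta+t})-\mathrm{KL}(\nu\|q)=\tfrac12t^\top It-\delta\,t^\top m+o(|t|^2+|\delta||t|).$$

The minimizing $t$ tends to zero with $\delta$, by (5) and (R1). The minimum is at most zero, so $t=O(\delta)$. Since $m^\top I^{-1}m=\|\Pi_\theta h\|^2$,

$$v_\nu(\theta)=\mathrm{KL}(\nu\|q)-\tfrac12\delta^2\|\Pi_\theta h\|^2+o(\delta^2).$$

The continuous quadratic form $\|\Pi_{\theta_0}h\|^2-\|\Pi_{\theta_1}h\|^2$ is not identically zero on the mean-zero functions in $C^1[0,1]$. It is therefore nonzero on an open dense set. For $h$ in that set, Lemma A.3 applies for all small $\delta\neq0$. ∎

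## C Proof for Theorem 4.4

Let $\nu=T_1^{-1}T_2\,q$. At $T=T_1$ the data law is $T_2q$, so the residual law is $q$. It must also be $q$ at $T=T_3$, which means $T[T_3\nu]=T_3T_1^{-1}T_2$. Hence $\mathcal T$ is closed under such products. For any $T_0\in\mathcal T$, the set $G=\mathcal TT_0^{-1}$ is then a group containing all increasing affine maps. If it contains nothing else, case 1 holds.

Otherwise let $g\in G$ be non-affine. We combine the arguments of [24] and [25]. Put $w=g'\circ g^{-1}$, which is positive and nonconstant. It is not a polynomial, because $1/w=(g^{-1})'$ would then be integrable and $g^{-1}$ bounded.

Fix $y_1<\dots<y_n$, and suppose $\sum_ic_i\,w(\alpha y_i+\beta)=0$ for all $\alpha>0$ and all $\beta$. The same identity holds for any mollification $\tilde w$ of $w$. Differentiating $j$ times in $\alpha$ and letting $\alpha\downarrow0$ gives $\tilde w^{(j)}(\beta)\sum_ic_iy_i^j=0$. As $w$ is not a polynomial, for each $j$ some $\tilde w^{(j)}(\beta)$ is nonzero. The Vandermonde determinant then gives $c=0$. So the vectors $(w(\alpha y_i+\beta))_i$ span $\mathbb R^n$.

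For $A(y)=\alpha y+\beta$, the maps $y\mapsto A^{-1}g\big(g^{-1}(Ay)+t\big)$ lie in $G$ and are jointly $C^1$ in $(t,y)$. Their velocity at $t=0$ is $w(\alpha y+\beta)/\alpha$. Compose $n$ such families whose velocities at $(y_i)_i$ are linearly independent. By the inverse function theorem, the orbit of $(y_i)_i$ contains a neighborhood of that point. All orbits are thus open. The set of increasing $n$-tuples is connected, so it is a single orbit. This gives case 2. ∎

## D Proof for Theorem 5.1

The changes of coordinates $\varphi,\psi$ preserve regularity, tameness, KL divergences and (GM). In Lemmas D.1 and D.2 and in Appendix E, we may therefore take the flow to be one of the three groups $G$. We index densities by the residual map, writing $p_\gamma(y)=q(\gamma(y))\,\gamma'(y)$.

**Lemma D.1.** *If $\mu$ has a density, the sets $\{\gamma:\mathrm{KL}(\mu\|p_\gamma)\le C\}$ are compact. In particular, a fit exists whenever some divergence is finite.*

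*Proof.* The sets are closed by lower semicontinuity. On such a set, $\mu(I)\log(1/q(\gamma I))\le C+\log2$ for every interval $I$, where $q(\gamma I)$ is the prior mass of the image of $I$.

Choose $y_1<\dots<y_4<y_1+\pi$ cutting $\mathbb R$ into five intervals of positive $\mu$-measure. Their images have prior mass bounded below, so the points $\gamma(y_i)$ stay bounded and separated. This proves compactness for the first two groups. In the projective group, $\gamma\mapsto(\gamma(y_1),\gamma(y_2),\gamma(y_3))$ is a homeomorphism onto $\{z_1<z_2<z_3<z_1+\pi\}$. Since $\gamma(y_4)<\gamma(y_1)+\pi$, the triple stays in a compact subset. ∎

**Lemma D.2.** *Suppose every tame law has a unique fit. Then for all $\gamma_0,\gamma_1\in G$ and $\lambda\in[0,1]$, some $\gamma$ satisfies $p_\gamma\ge p_{\gamma_0}^{1-\lambda}p_{\gamma_1}^{\lambda}$.*

*Proof.* For tame $\mu$, put

$$L_\mu(\gamma)=\int\big[(1-\lambda)\log p_{\gamma_0}+\lambda\log p_{\gamma_1}-\log p_\gamma\big]\,d\mu .$$

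By (R2), this is finite and continuous. It differs from $\mathrm{KL}(\mu\|p_\gamma)$ by a constant, so it is bounded below and has compact sublevel sets. Also $\min L_\mu\le0$, because $(1-\lambda)L_\mu(\gamma_0)+\lambda L_\mu(\gamma_1)=0$.

Take tame laws $\mu_1,\dots,\mu_m$. Their mixtures are tame, and $\min L_\mu$ is upper semicontinuous in the weights. Let the mixture $\mu_*$ maximize it, with value $\ell\le0$ and fit $\gamma_*$. Fix $j$, and let $\gamma^t$ be the fit of $(1-t)\mu_*+t\mu_j$. For $t\in(0,\frac12)$,

$$\ell\ge(1-t)L_{\mu_*}(\gamma^t)+tL_{\mu_j}(\gamma^t)\ge(1-t)\ell+tL_{\mu_j}(\gamma^t).$$

So $L_{\mu_j}(\gamma^t)\le0$. The first inequality also gives $L_{\mu_*}(\gamma^t)\to\ell$ as $t\to0$. By compactness and uniqueness, $\gamma^t\to\gamma_*$. Hence $L_{\mu_j}(\gamma_*)\le0$ for every $j$.

The compact sets $\{L_\mu\le0\}$ thus have the finite intersection property, so one $\gamma$ lies in all of them. Letting $\mu$ concentrate near any point gives the pointwise inequality. ∎

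*Proof of Theorem 5.1, part 2.* Return to the original coordinates. If (GM) fails, the two lemmas give a tame $\nu$ for which (4) has minimizers $g_0\ne g_1$. Let $X\sim p_\theta$ for some $\theta$, and take the conditioner $\vartheta(x)=\theta+\varepsilon\tanh(x)\,e$ for a unit vector $e$.

Define an ML conditioner by $T_{\widehat\vartheta(x)}=T_{\vartheta(x)}g_0$ for $x\le0$ and $T_{\widehat\vartheta(x)}=T_{\vartheta(x)}g_1$ for $x>0$. The two residual laws $g_0^{-1}\nu$ and $g_1^{-1}\nu$ differ. So the forward HSIC is positive, and it does not depend on $\varepsilon$. The computation of (6) gives $D^*=O(\varepsilon^2)$. By Lemma A.2, IT reverses for small $\varepsilon$. ∎

## E Proof for Theorem 5.2

Let $G$ be the projective group, and suppose (GM) holds. By part 1 of Theorem 5.1 and Lemma D.1, the conclusion of Lemma D.2 holds too. We will construct a function with a compact set of maximizers, and show that it has maximizers arbitrarily far apart.

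*Step 1: $q$ vanishes at infinity.* Let $\gamma_\theta$ be the residual map with parameter $\theta$. The map $\Psi(\theta)=(\gamma_\theta(0),\gamma_\theta(1),\gamma_\theta(2))$ is a homeomorphism between open subsets of $\mathbb R^3$. It is locally Lipschitz, because $\gamma_\theta=Q^{-1}\circ F_\theta$. By Rademacher's theorem and the area formula, it has an invertible derivative at some $\theta_1$.

Define $\theta(t)$ by $\gamma_{\theta(t)}=\gamma_{\theta_1}+t$. Then $|\theta(t)-\theta_1|=O(|t|)$, so

$$\|q(\cdot+t)-q\|_1=\|p_{\theta(t)}-p_{\theta_1}\|_1=O(|t|).$$

Hence $q$ has bounded variation. Being continuous and integrable, it is bounded and tends to zero at $\pm\infty$.

*Step 2: a two-point likelihood.* If $\gamma$ has matrix $A$, then $\gamma'(y)=|Au(y)|^{-2}$. Put $z_1=\gamma(0)$ and $z_2=\gamma(\pi/2)$. The condition $\det A=1$ gives $\gamma'(0)\gamma'(\pi/2)=\sin^2(z_2-z_1)$. The triple $(z_1,z_2,\gamma'(0))$ is a global coordinate system on $G$, ranging over $0<z_2-z_1<\pi$ and $\gamma'(0)>0$. Define

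$$J(z_1,z_2)=\log\big[q(z_1)\,q(z_2)\sin^2(z_2-z_1)\big],$$

$$J_n(\gamma)=\log p_\gamma(n\pi)+\log p_\gamma(n\pi+\pi/2)=J(z_1+n\pi,\ z_2+n\pi).$$

By Step 1, $J$ is bounded above and has compact superlevel sets in the strip $0<z_2-z_1<\pi$. Fix $m\geq1$. The same is then true of $\Lambda=\sum_{n=0}^mJ_n$ as a function of $(z_1,z_2)$. Let $\gamma_*$ maximize $\Lambda$.

We claim that $\gamma_*$ maximizes each $J_n$ separately, for $0\le n\le m$. In Steps 3 and 4 we replace $q$ by $p_{\gamma_*}$. This leaves the family of densities unchanged and makes $\gamma_*$ the identity.

*Step 3: a bound at lattice points.* Let $E=\{j\pi/2:0\le j\le2m+1\}$. We show that

$$q(y+w)\cos^2w\le q(y)\qquad\text{for }y\in E,\ |w|<\pi/2. \tag{8}$$

Let $a_s\in G$ be given by $a_s(y)=\arctan(s\tan y)$ for $|y|<\pi/2$. It fixes $E$ pointwise, with derivatives alternating between $s$ and $1/s$. By (GM), choose $\eta_s\in G$ with

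$$p_{\eta_s}^2\ge p_{a_s}\,p_{a_{1/s}}. \tag{9}$$

On $E$ the right side equals $q^2$. Since the identity maximizes $\Lambda$, we get $p_{\eta_s}=q$ on $E$, and $\eta_s$ also maximizes $\Lambda$. Its coordinates $(z_1,z_2)$ therefore stay in a compact set, and so does $\eta_s'(0)=q(0)/q(z_1)$. Consequently the densities $p_{\eta_s}$ are equicontinuous on bounded sets.

Let $y=n\pi\in E$ and $y_s=y+a_{1/s}(w)$. Then $a_s(y_s)=y+w$, and $y_s\to y$ as $s\to\infty$. Using $a_s'(t)=s\cos^2(a_s(t))/\cos^2t$, we find

$$p_{a_s}(y_s)\sim s\,q(y+w)\cos^2w,\qquad p_{a_{1/s}}(y_s)\sim q(y)/s,\qquad p_{\eta_s}(y_s)\to q(y).$$

Substituting into (9) proves (8) at $y$. For the other points of $E$, exchange $a_s$ and $a_{1/s}$, using $a_{1/s}(\pi/2+t)=\pi/2+a_s(t)$.

*Step 4: from the local bound to a global maximum.* For $\gamma\in G$, put $w_1=\gamma(0)$ and $w_2=\gamma(\pi/2)-\pi/2$. When these are small, (8) gives

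$$J_n(\gamma)-J_n(\mathrm{id})\le\log\frac{\cos^2(w_2-w_1)}{\cos^2w_1\cos^2w_2}=2\log(1+\tan w_1\tan w_2),\qquad0\le n\le m. \tag{10}$$

Take any $\zeta\in G$. By Lemma D.2, choose $\gamma_\lambda$ with $p_{\gamma_\lambda}\ge q^{1-\lambda}p_\zeta^\lambda$. Then

$$\tfrac12\|p_{\gamma_\lambda}-q\|_1=\int(q-p_{\gamma_\lambda})_+\le\lambda\int q\,|\log(q/p_\zeta)|=O(\lambda),$$

where the integral is finite by (R2). The distribution function of $p_{\gamma_\lambda}$ is $Q\circ\gamma_\lambda$, so $w_1,w_2=O(\lambda)$. By (10),

$$\lambda\big(J_n(\zeta)-J_n(\mathrm{id})\big)\le J_n(\gamma_\lambda)-J_n(\mathrm{id})\le O(\lambda^2).$$

Dividing by $\lambda$ and letting $\lambda\to0$ proves the claim.

*Step 5: the contradiction.* Return to the original $q$, and let $(z_1,z_2)$ be the coordinates of $\gamma_*$. Since $\gamma_*$ maximizes $J_0$ and $J_m$, both $(z_1,z_2)$ and $(z_1+m\pi,z_2+m\pi)$ maximize $J$. The maximizers of $J$ form a compact set that does not depend on $m$. This is impossible for large $m$. ∎

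## F Proofs for Proposition 5.4 and Corollary 5.5

*Proof of Proposition 5.4.* Write the densities as $p_i(y)=a_iq(a_iy+b_i)$. If $q$ is log-concave, averaging $(a_0,b_0)$ and $(a_1,b_1)$ gives (GM), because $(a_0+a_1)/2\ge\sqrt{a_0a_1}$.

Let $q(y)=c\,(1+y^2)^{-(d+1)/2}$. The model densities have the form $c\,B(y)^{-(d+1)/2}$, where $B$ is a positive definite quadratic form in $(y,1)$. For any such form, with leading coefficient $\alpha$ and determinant $\Delta$,

$$\int c\,B^{-(d+1)/2}=\alpha^{(d-1)/2}\,\Delta^{-d/2}.$$

Diagonalize the forms of two model densities simultaneously, as $B_0=l_1^2+l_2^2$ and $B_1=s_1^2l_1^2+s_2^2l_2^2$ with $s_i>0$. Take their matrix geometric mean $B=s_1l_1^2+s_2l_2^2$. Cauchy-Schwarz gives $B\le\sqrt{B_0B_1}$, hence $\alpha\le\sqrt{\alpha_0\alpha_1}$, while $\Delta=\sqrt{\Delta_0\Delta_1}$. For $d\ge1$, the function $c\,B^{-(d+1)/2}\ge\sqrt{p_0p_1}$ therefore has mass at most one. Normalizing it gives (GM).

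For $d<1$, take $p_0=q(\cdot-m)$ and $p_1=q(\cdot+m)$. Their geometric mean at $\pm m$ has order $m^{-(d+1)/2}$, which exceeds $1/(2m)$ for large $m$. No unimodal density exceeds $1/(2m)$ at both points. ∎

*Proof of Corollary 5.5.* By Lemma D.1 and Theorem 5.1, almost every conditional law has a unique fit, and every minimizing sequence converges to it. The excess risk is the expectation of a nonnegative pointwise excess. So the pointwise excess tends to zero in probability, jointly over the training sample and a new observation. Passing to almost surely convergent subsequences shows that the trained residuals converge in probability to the ML residuals, in both directions.

The kernels are bounded and continuous, so the population HSIC values converge in probability too. On an independent sample of size $N$, the empirical HSIC has error $O_P(N^{-1/2})$ uniformly over distributions [22]. The forward limit is zero by Theorem 5.1. The backward limit is positive, since an independent backward residual would give a flow model in the direction $X\leftarrow Y$. ∎
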